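# Block-sparse recovery with intersecting blocks: the limits of redundant block OMP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redundant block OMP (BOMPR), due to Fu, Li, Zhang and Zou, allows linear dependence inside a block. We determine how much dependence *between* blocks can be allowed, for real noiseless signals and $K\ge2$. Block OMP, with favorable tie-breaking, identifies every support of at most $K$ blocks for almost every signal on it if and only if the dictionary is an *orthogonal tree*. In such a tree the block subspaces share nested parts, only sibling increments may be correlated, and the siblings satisfy the usual recovery condition.

The tree structure is unstable. For every $d$ we construct a family of $d$-dimensional subspaces, of size exponential in $d$, on which BOMPR needs $K$ iterations. After almost every injective linear map, however close to an isometry, block OMP needs more than $(K-1)d$ iterations on an open set of block $K$-sparse signals. This holds whichever columns are used to span the subspaces. Near an isometry, $Kd$ iterations suffice for BOMPR. We also find the sharp restricted isometry bound for BOMPR on orthogonal trees, for one or several measurement vectors.

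**Keywords:** Block-sparse; Orthogonal matching pursuit; Redundant blocks; Intersecting subspaces; Lower bounds

## 1. Introduction

A sparse representation of a signal $y\in\mathbb R^m$ is a solution of

$$y=Ax \tag{1}$$

that uses few columns of the dictionary $A$. Orthogonal matching pursuit (OMP) selects these columns one at a time. Tropp [2] characterized the supports that it recovers. In terms of the restricted isometry property (RIP), $K$ iterations suffice when $\delta_{K+1}<1/\sqrt{K+1}$ [3], and $O(K)$ iterations suffice when a constant of order $O(K)$ is small enough [4].

In the block-sparse model, $A=[A[1]\ \cdots\ A[M]]$ and $y$ uses at most $K$ blocks [5]. Block OMP (BOMP) was analyzed in [6], and Wen et al. [7] proved that $1/\sqrt{K+1}$ is its sharp block RIP bound. Block RIP excludes redundant blocks, whose columns are linearly dependent. Elhamifar and Vidal [8] handled such blocks by convex programs, assuming disjoint block subspaces. Fu, Li, Zhang and Zou [1] introduced BOMPR, which selects the block subspace nearest to the residual (see also [9]). They also gave a version, BMMVR, for multiple measurement vectors (MMV).

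Passing from columns to subspaces removes the dependence inside each block. A block RIP condition of order $K+1$ still forces any $K+1$ of the subspaces to be independent. This is restrictive: linked rigid bodies, for example, have intersecting motion subspaces [10]. It is therefore natural to ask whether the theory of [1] extends to dependence between blocks, perhaps with well-chosen redundant columns or a few extra iterations.

The closest earlier work concerns overlapping groups of coordinates. Model selection is then NP-hard in general and tractable for certain structures [11]. Greedy methods have approximation guarantees [12,13], and greedy covering by the paths of a tree is optimal [14]. We know of no earlier characterization of exact greedy recovery for dependent subspaces.

We obtain the following results for real noiseless signals and $K\ge2$.

- First, we characterize the dictionaries on which BOMP or BOMPR identifies all supports of at most $K$ blocks, for almost all signals (Theorem 1). No rank, normalization or isometry assumption is made.
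- Second, suppose that up to $K+1$ subspaces are dependent modulo the part common to all blocks. Then this guarantee fails after almost every measurement map with sufficiently many rows, for every choice of columns (Theorem 2).
- Third, we construct subspaces for which more than $(K-1)d$ iterations are needed after almost every injective map, again for every choice of columns (Theorem 3). Thus the $O(K)$ bound of [4] has no analogue for intersecting blocks that is independent of the block dimension $d$.
- Finally, we give the sharp RIP bound on orthogonal trees (Theorem 4). For disjoint subspaces with orthonormal bases, it improves the bound obtained from [7]. Its constants are those found by Kim, Wang and Shim [15] for orthogonal least squares with unit-norm columns.

Section 2 treats a single measurement vector, and Section 3 treats the MMV model. Section 4 gives examples, and Section 5 concludes.

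We use the following notation. Let $\Omega=\{1,\dots,M\}$ with $M\ge2$. The column space of $A[i]$ is $S_i\ne\{0\}$, and $S_\Gamma=\sum_{i\in\Gamma}S_i$. The orthogonal projectors onto these spaces are $P_i$ and $P_\Gamma$. The orthogonal complement of $C$ in $S$ is $S\ominus C$. Subspaces are *independent* if their sum is direct. The symbols $\|\cdot\|$, $\|\cdot\|_F$, $\rho(\cdot)$ and $\dagger$ denote the Euclidean norm, Frobenius norm, spectral norm and pseudo-inverse. In a rooted tree, $v\preceq w$ means that $v$ lies on the path from the root to $w$. We then say that $w$ is *below* $v$.

## 2. Orthogonal trees: the limit of BOMP and BOMPR

In this section we characterize exact recovery and then show that the resulting structure is unstable. Throughout, $K\ge2$.

### 2.1. Preliminaries

Put $W_i=A[i]A[i]^T$ and $h_i(r)=\|A[i]^Tr\|$. BOMP starts with $\Lambda=\varnothing$. While the residual $r=(I-P_\Lambda)y$ is nonzero, it adds to $\Lambda$ an index maximizing the *score* $h_i(r)$. BOMPR is the case $W_i=P_i$. Statements about arbitrary dictionaries therefore cover both algorithms.

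The score $h_i$ is the support function of the ellipsoid $B_i=\{A[i]x:\|x\|\le1\}$. We use two elementary facts.

- If $h_i(y)=1$, then $W_iy$ is the only point $b\in B_i$ with $\langle y,b\rangle=1$.
- Every nonzero vector of $S_i$ is a positive multiple of some $u=W_iy$, where $y=W_i^\dagger u\in S_i$ and $h_i(y)=1$.

**Definition 1.** A dictionary is *$K$-exact* if, for every $\Gamma$ with $1\le|\Gamma|\le K$ and almost every $y\in S_\Gamma$, ties can be broken so that BOMP stops with $\Lambda=\Gamma$.

Exceptional signals must be allowed, since a vector in $S_i\cap S_j$ has no unique support.

**Definition 2.** A dictionary satisfies the *selection condition* if

$$h_j(y)\le\max_{i\in\Gamma}h_i(y)\qquad(j\in\Omega,\ 1\le|\Gamma|\le K,\ y\in S_\Gamma). \tag{2}$$

For single independent columns, this is the non-strict form of Tropp's condition. Comparing support functions on $S_\Gamma$ shows that (2) is equivalent to

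$$P_\Gamma B_j\subseteq\operatorname{conv}\bigcup_{i\in\Gamma}B_i. \tag{3}$$

This convex-geometric view of OMP is standard; see [16].

**Lemma 1.** *A $K$-exact dictionary satisfies (2), and $S_j\not\subseteq S_i$ for $j\ne i$.*

**Proof.** For almost every $y\in S_\Gamma$, some maximizer of the first score lies in $\Gamma$. Continuity gives (2).

Suppose that $S_j\subseteq S_i$, and take $\Gamma=\{i,j\}$. A run starting with $i$ stops at once, so a successful run starts with $j$. Hence $h_j\ge h_i$ on $S_i$. Since $h_j$ vanishes on $S_i\ominus S_j$, we get $S_j=S_i$. A run starting with $j$ then also stops at once, a contradiction. ∎

### 2.2. Exact recovery

The first step shows that every dependence among a few blocks comes from a pairwise intersection.

**Lemma 2.** *Assume (2). If $j\notin\Gamma$ and $1\le|\Gamma|\le K$, then $S_j\cap S_\Gamma=S_j\cap S_i$ for some $i\in\Gamma$.*

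**Proof.** Take a nonzero $u\in S_j\cap S_\Gamma$, scaled so that $u=W_jy$ with $y\in S_j$ and $h_j(y)=1$. Condition (2) for $\{j\}$ gives $h_i(y)\le1$ for all $i$. By (3),

$$u=\sum_{i\in\Theta}\lambda_iu_i,\qquad \Theta\subseteq\Gamma,\quad u_i\in B_i,\quad\lambda_i>0,\quad\sum_{i\in\Theta}\lambda_i=1.$$

Since $\langle y,u\rangle=1$, each $\langle y,u_i\rangle$ equals one. Thus $u_i=W_iy$. Put $f_i=u_i-u$.

Let $i,l\in\Theta$. By (3), $P_{\{i,j\}}u_l$ lies in $\operatorname{conv}(B_i\cup B_j)$, and its inner product with $y$ is one. The points of that convex hull with this property form the segment from $u$ to $u_i$. Therefore $P_{\{i,j\}}f_l=tf_i$ for some $t\ge0$, and $\langle f_i,f_l\rangle\ge0$. As $\sum_l\lambda_lf_l=0$,

$$0=\Big\langle f_i,\sum_l\lambda_lf_l\Big\rangle\ge\lambda_i\|f_i\|^2 .$$

Hence $u=u_i\in S_i$. We have shown that $S_j\cap S_\Gamma$ is the union of its subspaces $S_j\cap S_i$, $i\in\Gamma$. A real vector space is not a finite union of proper subspaces, so the lemma follows. ∎

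The second step shows that an intersection forces orthogonality elsewhere.

**Lemma 3.** *Assume (2), and let $C=S_i\cap S_j$.*

*(a) $W_i$ and $W_j$ agree on $C$ and map $C$ onto itself.*

*(b) If $C\not\subseteq S_l$, then $S_i\ominus C$ is orthogonal to $S_l$.*

**Proof.** (a) Take a nonzero $u\in C$, scaled so that $y=W_i^\dagger u$ has $h_i(y)=1$. By (3), $u=P_ju\in B_j$. By (2), $h_j(y)\le1$. Since $\langle y,u\rangle=1$, we obtain $W_jy=u$. Thus, for all $u\in C$,

$$W_j^\dagger u=P_jW_i^\dagger u,\qquad W_i^\dagger u=P_iW_j^\dagger u,$$

where the second identity follows by symmetry. The two vectors have equal norms, so they coincide and lie in $C$. Hence $W_i^\dagger$ and $W_j^\dagger$ induce the same bijection of $C$, which proves (a).

(b) Choose $u\in C\setminus S_l$ and scale it as above. Then $y\in C$, $W_iy=W_jy=u$ and $h_l(y)\le1$. Put $Z=S_{\{i,l\}}\ominus S_i$. For $z\in Z$ and $t\in\mathbb R$,

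$$h_i(y+tz)=1,\qquad h_j(y+tz)^2=1+t^2h_j(z)^2. \tag{4}$$

We claim that, for a dense set of $z\in Z$, some $t\ne0$ gives $h_l(y+tz)<1$. This is clear if $h_l(y)<1$. Otherwise put $b=W_ly\in B_l$. By (3), $P_ib\in B_i$, and $\langle y,P_ib\rangle=1$. Thus $P_ib=u$. Since $u\notin S_l$, the vector $b-u\in Z$ is nonzero. The derivative of $h_l(y+tz)^2$ at $t=0$ is $2\langle b-u,z\rangle$, and the claim follows.

Condition (2) for $\{i,l\}$, together with (4), now shows that $h_j$ vanishes on $Z$. For $s\in S_l$, this means $P_js=P_jP_is$. By symmetry, $P_is=P_iP_js$. Comparing norms gives $P_is=P_js\in C$, which proves (b). ∎

**Definition 3.** A dictionary is an *orthogonal tree of order $K$* if there are

- a rooted tree with leaf set $\Omega$, in which every internal node has at least two children, and
- positive semidefinite matrices $V_v$, one for each node, whose ranges $E_v$ are nonzero except possibly at the root,

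such that:

**(T1)** $W_i=\sum_{v\preceq i}V_v$ for every leaf $i$.

**(T2)** $E_v\perp E_w$ whenever $v\ne w$ are not siblings.

**(T3)** For the children of each internal node, any $K+1$ or fewer of the spaces $E_v$ are independent, and the blocks $V_v^{1/2}$ satisfy the selection condition (2).

For BOMPR, $V_v$ is the orthogonal projector onto $E_v$. The classical setting is the tree of height one with a zero space at the root.

**Theorem 1.** *Let $K\ge2$. A dictionary is $K$-exact if and only if it is an orthogonal tree of order $K$.*

**Proof.** *Necessity.* We use only the two conclusions of Lemma 1. By Lemma 2 with $|\Gamma|=2$, the spaces $S_i\cap S_j$, for fixed $i$, form a chain under inclusion.

Take as nodes the distinct spaces $S_i\cap S_j$, allowing $i=j$, and order them by inclusion. If a node $S_a\cap S_b$ lies in $S_i$, it is the intersection of the comparable spaces $S_i\cap S_a$ and $S_i\cap S_b$. It therefore equals one of them. Thus the nodes contained in $S_i$ are exactly the members of its chain, and the least of them is $\bigcap_jS_j$.

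The nodes consequently form a rooted tree. Its leaves are the $S_i$, because no block subspace contains another. The last common ancestor of leaves $i$ and $j$ is $S_i\cap S_j$, so every internal node has at least two children.

Write $C_v$ for the space at node $v$. Put $E_v=C_v\ominus C_p$ if $v$ has parent $p$, and $E_v=C_v$ at the root. By Lemma 3(a), the matrices $W_i$ with $v\preceq i$ preserve $E_v$ and agree on it. Let $V_v$ be this common map, extended by zero on $E_v^\perp$. This gives (T1).

For comparable nodes, (T2) holds by construction. Let $v,w$ be incomparable and not siblings. After exchanging them if necessary, the parent $p$ of $v$ is not an ancestor of $w$. Choose leaves $i$ below $v$, $j$ below a sibling of $v$, and $l$ below $w$. Then $S_i\cap S_j=C_p\not\subseteq S_l$. Lemma 3(b) gives $E_v\perp S_l$, and $S_l\supseteq E_w$.

For (T3), fix an internal node $p$ and choose a leaf $i_v$ below each child $v$. Let $F_p$ be the sum of the children's spaces $E_v$. By (T1) and (T2),

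$$h_{i_v}(y)^2=y^TV_vy\qquad(y\in F_p).$$

The children therefore inherit (2). For distinct children $v,w$, the space $E_v\cap E_w$ is both contained in and orthogonal to $C_p$, so it is zero. Lemma 2, applied to the children, gives the required independence.

*Sufficiency.* Let $N(\Gamma)$ be the set of nodes on the paths to the leaves in $\Gamma$, where $1\le|\Gamma|\le K$. The spaces $F_p$ and the root space are mutually orthogonal. At most $K$ children of any node belong to $N(\Gamma)$. Hence

$$S_\Gamma=\bigoplus_{v\in N(\Gamma)}E_v. \tag{5}$$

Take $y\in S_\Gamma$ and $j\notin\Gamma$. Let $v$ be the first node outside $N(\Gamma)$ on the path to $j$, and let $p$ be its parent. The spaces at later nodes of this path are orthogonal to $S_\Gamma$. Thus, for any leaf $i$ below a child $w$ of $p$,

$$h_j(y)^2=\sum_{q\preceq p}y^TV_qy+y^TV_vy,\qquad h_i(y)^2\ge\sum_{q\preceq p}y^TV_qy+y^TV_wy. \tag{6}$$

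Apply (T3) to the projection of $y$ onto $F_p$. It gives a child $w\in N(\Gamma)$ with $y^TV_wy\ge y^TV_vy$. Choosing $i\in\Gamma$ below $w$ proves (2).

BOMP can therefore always select inside $\Gamma$, because its residual then stays in $S_\Gamma$. It stops at some $\Lambda\subseteq\Gamma$ with $y\in S_\Lambda$. By (5), $S_\Lambda$ is a proper subspace of $S_\Gamma$ unless $\Lambda=\Gamma$. This proves $K$-exactness. ∎

### 2.3. Failure under generic measurements

Condition (T2) consists of exact equalities, which a generic measurement map destroys.

**Theorem 2.** *Let $X_1,\dots,X_M$ be nonzero subspaces of $\mathbb R^n$, and put $C_0=\bigcap_iX_i$. Suppose that some $K+1$ or fewer of the spaces $X_i/C_0$ are dependent. Let $m$ be at least the dimension of every sum of at most $K+1$ of the $X_i$. Then, for almost every $\Phi\in\mathbb R^{m\times n}$, no dictionary with block subspaces $S_i=\Phi X_i$ is $K$-exact.*

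**Proof.** Almost every $\Phi$ is injective on all the indicated sums. Consider a triple $i,j,l$ for which $C=X_i\cap X_j$ contains neither $X_i$ nor $X_l$. Fix $a\in X_i\setminus C$ and $s\in X_l\setminus C$. The quantity

$$\langle(I-P_{\Phi C})\Phi a,\Phi s\rangle \tag{7}$$

is a rational function of $\Phi$, where $P_{\Phi C}$ projects onto $\Phi C$. It is not identically zero. Indeed, $a$ and $s$ are nonzero modulo $C$, so $\Phi$ can send both to nonzero multiples of one vector modulo $\Phi C$. Hence, for almost every $\Phi$, (7) is nonzero for all such triples.

Fix such a $\Phi$, and suppose that a $K$-exact dictionary exists. Consider the tree constructed in Theorem 1. If its only internal node is the root, all pairwise intersections equal $\Phi C_0$. Then (T3) contradicts the assumed dependence.

Otherwise there are $i,j,l$ with $S_i\cap S_j\not\subseteq S_l$. By Lemma 1, this triple is among those considered above. Lemma 3(b) makes (7) zero, a contradiction. ∎

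**Remark 1.** Under the hypotheses of Theorem 2, Gaussian measurements fail with probability one, however many are taken. The columns may even be chosen after $\Phi$ is known. A subspace common to all blocks is thus the only dependence among $K+1$ blocks that a guarantee stable under perturbation can allow. Theorem 4 shows that this dependence is allowed.

### 2.4. A lower bound on the number of iterations

Theorem 2 leaves open whether a few extra iterations would be enough. We now show that they need not be.

Fix $d\ge1$, and put

$$c=9K^2d^6,\qquad b=2^dc,\qquad J=18Kb^2c.$$

Take $J$ disjoint complete binary trees, each with $d$ levels. They have $n=J(2^d-1)$ nodes and $M=J2^{d-1}$ leaves. Let $\pi_i$ be the set of $d$ nodes on the path to leaf $i$, and put $N(\Lambda)=\bigcup_{i\in\Lambda}\pi_i$. For $\Phi\in\mathbb R^{m\times n}$ with $m\ge n$ and columns $\phi_v$, define

$$S_i=\operatorname{span}\{\phi_v:v\in\pi_i\}. \tag{8}$$

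**Theorem 3.** *Let $K\ge2$. The subspaces (8) have the following properties.*

*(i) If $\Phi^T\Phi=I$, then BOMPR is $K$-exact.*

*(ii) For almost every $\Phi$ and every dictionary with these block subspaces, there are a set $\Gamma$ of $K$ blocks and a nonempty open subset of $S_\Gamma$ on which every run of BOMP takes more than $(K-1)d$ iterations.*

*(iii) If $\rho(\Phi^T\Phi-I)\le1/(4K)$, then BOMPR stops within $Kd$ iterations for every $y\in S_\Gamma$ with $|\Gamma|\le K$.*

The idea for (ii) is to build the signal while the algorithm runs, turning away from each selected path. The obstacle is that specially chosen columns may create ties, which the still undetermined part of the signal would decide. We bound the number of ties by the standard device of transcendence degree.

Put $G=\Phi^T\Phi$. For almost every $\Phi$, the entries $G_{vw}$, indexed by unordered pairs of possibly equal nodes, are algebraically independent over $\mathbb Q$. This holds because there are countably many nonzero rational polynomials, and the image of $\Phi\mapsto G$ has nonempty interior. Fix such a $\Phi$, which is injective, and any dictionary with subspaces (8). Then

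$$h_i(r)^2=(\Phi_{\pi_i}^Tr)^TQ_i(\Phi_{\pi_i}^Tr)$$

for some positive definite $d\times d$ matrices $Q_i$. Here $\Phi_{\pi_i}$ is the corresponding column submatrix.

Call $(i,j,\Lambda,w)$ a *tie* if $|\Lambda|\le Kd$, the leaves $i\ne j$ lie outside $\Lambda$, $w\notin N(\Lambda)$, and

$$h_i((I-P_\Lambda)\phi_w)=h_j((I-P_\Lambda)\phi_w). \tag{9}$$

Its *key* is the pair $\{i,w\}$. Note that $(j,i,\Lambda,w)$ is then also a tie.

**Lemma 4.** *For every $\Theta\subseteq\Omega$, there is a set $\Sigma_\Theta$ of at most $c|\Theta|$ pairs containing the key of every tie with $i,j\in\Theta$.*

**Proof.** Say that a tie *uses* all pairs of nodes in $N\cup\pi_i\cup\pi_j\cup\{w\}$, where $N=N(\Lambda)$. There are at most $(Kd^2+2d+1)^2\le9K^2d^4$ such pairs. The two scores in (9) are computed from $Q_i$, $Q_j$ and the numbers

$$\langle\phi_a,(I-P_\Lambda)\phi_w\rangle=G_{aw}-G_{aN}G_{NN}^{-1}G_{Nw},\qquad a\in\pi_i\cup\pi_j.$$

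Since $i,w\notin N$ and $i\notin\pi_j$, the entry $G_{iw}$ occurs only in the first term for $a=i$. The square of (9) is therefore a quadratic equation in $G_{iw}$ with leading coefficient $(Q_i)_{ii}>0$. So $G_{iw}$ is algebraic over the field generated by $Q_i$, $Q_j$ and the other entries used.

Choose ties with $i,j\in\Theta$ one after another, each having a key not used by an earlier choice, until this is impossible. Suppose that $s$ ties are chosen, and let $\Sigma_\Theta$ be the set of pairs they use. It contains every required key.

Let $\mathbb F$ be the field generated over $\mathbb Q$ by the entries of the $Q_i$, $i\in\Theta$, and the entries of $G$ indexed by $\Sigma_\Theta$ other than the $s$ chosen keys. Its transcendence degree is at most $d^2|\Theta|+|\Sigma_\Theta|-s$. No chosen tie uses a later key. By induction, all the chosen key entries are therefore algebraic over $\mathbb F$.

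The algebraic closure of $\mathbb F$ thus contains $|\Sigma_\Theta|$ algebraically independent numbers. Hence $s\le d^2|\Theta|$, and $|\Sigma_\Theta|\le9K^2d^4s\le c|\Theta|$. ∎

**Lemma 5.** *There are $K$ trees such that, whenever $w$ and $w'$ belong to two different ones, $(i,j,\Lambda,w)$ and $(i,j,\Lambda,w')$ are never both ties.*

**Proof.** Link a leaf $i$ to a tree if $\{i,w\}\in\Sigma_\Omega$ for some node $w$ of that tree. There are at most $2cM=bJ$ links. Call a leaf *heavy* if it has more than $4bc$ links, and *light* otherwise.

The set $\Theta$ of heavy leaves has size at most $J/(4c)$. So $|\Sigma_\Theta|\le J/4$, and its pairs meet at most $J/2$ trees. Discard those trees.

Join two remaining trees if some light leaf is linked to both. The resulting graph has at least $J/2$ vertices and at most $(4bc)(bJ)/2$ edges. Its average degree is at most $8b^2c$. By Turán's theorem, it has an independent set of size at least

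$$\frac{J/2}{1+8b^2c}\ge K.$$

Choose $K$ trees from this set.

Suppose that both ties occur. Then $i$ and $j$ are each linked to both trees. If both leaves were heavy, $\{i,w\}$ would belong to $\Sigma_\Theta$, and the tree of $w$ would have been discarded. So one leaf is light and the two trees are adjacent, a contradiction. ∎

**Proof of Theorem 3.** (i) Join the trees to a new root with zero space, and apply Theorem 1 with $V_v=\phi_v\phi_v^T$.

(ii) In each of the $K$ trees of Lemma 5 we keep a *current node*, initially the root. Let $X$ be the span of the $\phi_v$ on the paths to the current nodes. We also keep a signal $y\in X$ for which each of the first $t$ selections is the unique maximizer. Let $\Lambda$ be the set of these selections. A tree is *active* if its current node is outside $N(\Lambda)$. Initially $t=0$ and all $K$ trees are active.

Suppose that $t<(K-1)d$ and two trees are active, with current nodes $w,w'$. For distinct $i,j\notin\Lambda$, consider the polynomial

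$$z\longmapsto h_i((I-P_\Lambda)z)^2-h_j((I-P_\Lambda)z)^2.$$

By Lemma 5, it is nonzero at $\phi_w$ or $\phi_{w'}$. It therefore does not vanish identically on $X$. Perturb $y$ slightly within $X$ so that all these polynomials are nonzero at $y$. The first $t$ selections persist, since they are given by strict inequalities. The unselected blocks now have distinct scores, and the selected blocks have score zero. So the next selection $l$ is also the unique maximizer. Add it to $\Lambda$.

If $\pi_l$ contains no current node of an active tree, change nothing else. Otherwise it contains exactly one. If that node is a leaf, its tree becomes inactive. If not, replace the node by its child outside $\pi_l$. This child is outside $N(\Lambda)$, because its parent was outside $N(\Lambda)$ before $l$ was added. The space $X$ only grows.

Each iteration changes at most one tree, and $d$ changes are needed to make a tree inactive. Thus at least two trees are active whenever $t<(K-1)d$. The construction reaches $t=(K-1)d$, with at least one tree still active.

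Let $\Gamma$ consist of one leaf below each current node. Then $y\in X\subseteq S_\Gamma$. The active tree shows that $S_\Gamma\not\subseteq S_\Lambda$. Every signal in $S_\Gamma\setminus S_\Lambda$ sufficiently close to $y$ produces the same $t$ selections and leaves a nonzero residual. These signals form the required open set.

(iii) Put $\delta=\rho(\Phi^T\Phi-I)$. At any iteration, let $U=N(\Gamma)\setminus N(\Lambda)$. The nonzero residual has the form $r=(I-P_\Lambda)\Phi_Ux$. With $X'=\operatorname{span}\{\phi_v:v\notin U\}$, we have

$$(1-\delta)\|x\|^2\le\operatorname{dist}(r,X')^2\le\|r\|^2\le(1+\delta)\|x\|^2.$$

If $\pi_j\cap U=\varnothing$, then $S_j\subseteq X'$, so $\|P_jr\|^2\le2\delta\|x\|^2$.

On the other hand, $\|r\|^2=\langle\Phi_U^Tr,x\rangle$ gives $\|\Phi_U^Tr\|\ge(1-\delta)\|x\|$. Hence some $i\in\Gamma$ satisfies

$$\|P_ir\|^2\ge\frac{(1-\delta)^2}{K(1+\delta)}\|x\|^2>\frac{\|x\|^2}{2K}\ge2\delta\|x\|^2 .$$

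Every iteration therefore removes a node from $U$, which initially has at most $Kd$ nodes. ∎

**Remark 2.** Part (ii) includes maps arbitrarily close to an isometry. For such maps, ordinary OMP on the columns of $\Phi$ needs at most $Kd$ iterations [3]. In this example, using the blocks saves at most $d-1$ iterations in the worst case, however they are represented.

## 3. BMMVR: several measurement vectors and the sharp constant

Let $Y$ have $L$ columns in $S_\Gamma$, and put $R=(I-P_\Lambda)Y$. The MMV algorithm considered here uses the score $\|A[i]^TR\|_F$. By BMMVR we mean the case $\|P_iR\|_F$. We define $K$-exactness as before, with almost every $Y\in S_\Gamma^L$.

**Corollary 1.** *For every $L$, a dictionary that is $K$-exact for the MMV algorithm is an orthogonal tree of order $K$. Theorems 2 and 3(ii) also hold for this algorithm, with $S_\Gamma^L$ in place of $S_\Gamma$.*

**Proof.** The inequalities in the proof of Lemma 1 extend by continuity to $Y=[y,0,\dots,0]$. Both conclusions of that lemma follow, and so do the tree structure and Theorem 2. For Theorem 3(ii), take $y$ in the open set constructed there. The strict selections and the nonzero residual persist near $[y,0,\dots,0]$. ∎

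We next give a sufficient condition. Recall from [5] that the block RIP constant $\delta_{K+1}$ of a dictionary $U$ is the maximum of $\rho(U_\Theta^TU_\Theta-I)$ over sets $\Theta$ of at most $K+1$ blocks. Define

$$c_K=\begin{cases}4/(K+4),&K=2,3,\\ 1/\sqrt K,&K\ge4.\end{cases}$$

**Theorem 4.** *Suppose that (T1) and (T2) hold with $W_i=P_i$ and $V_v=\Pi_v$, the orthogonal projector onto $E_v$. At every internal node, suppose that orthonormal bases of the children's spaces form a dictionary with $\delta_{K+1}<c_K$.*

*Let $1\le|\Gamma|\le K$, and let $Y\in S_\Gamma^L$ have a nonzero component in $E_i$, in the decomposition (5), for every $i\in\Gamma$. Then every run of BMMVR, or of BOMPR when $L=1$, stops with $\Lambda=\Gamma$. The constant $c_K$ cannot be increased.*

**Proof.** Fix an internal node, with constant $\delta<c_K$. Let $\Theta$ be a set of at most $K$ children, and let $v$ be another child. We first show that

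$$\|\Pi_vy\|^2\le\gamma\sum_{w\in\Theta}\|\Pi_wy\|^2\qquad\Big(y\in\sum_{w\in\Theta}E_w\Big), \tag{10}$$

where $\gamma=\delta^2$ if $\delta\le1/2$, and $\gamma=\delta/(4(1-\delta))$ otherwise. In both cases $K\gamma<1$.

Write $y=U_\Theta x$, and take a unit vector $u\in E_v$. Put $H=U_\Theta^TU_\Theta-I$ and $g=U_\Theta^Tu$. The matrix

$$D=\begin{pmatrix}H&g\\g^T&0\end{pmatrix}$$

has spectral norm at most $\delta$. Apply the Cauchy–Schwarz inequality to the positive semidefinite forms $\delta I\pm D$ and the vectors $(x,0)$ and $(0,1)$. Convex combinations of the two resulting inequalities give

$$(g^Tx)^2\le x^T(\delta^2I+\theta\delta H)x\qquad(0\le\theta\le1).$$

If $\delta\le1/2$, take $\theta=2\delta$ and use $1+2t\le(1+t)^2$ on the eigenvalues $t$ of $H$. Otherwise take $\theta=1$ and use $4(1-\delta)(\delta+t)\le(1+t)^2$. In both cases $(g^Tx)^2\le\gamma\|(I+H)x\|^2$. Maximizing over $u$ proves (10).

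Now suppose that $\Lambda$ is a proper subset of $\Gamma$, so that $R\ne0$. Let $j\notin\Gamma$, and choose $v,p$ as in (6). We sum (6) and (10) over the columns of $R$.

If $R$ has a nonzero projection onto $F_p$, then (10) gives a child $w\in N(\Gamma)$ with $\|\Pi_wR\|_F>\|\Pi_vR\|_F$. By (6), $j$ is not selected.

Otherwise $\|P_jR\|_F^2=\sum_{q\preceq p}\|\Pi_qR\|_F^2$. This is zero if some leaf of $\Lambda$ lies below $p$. If none does, let $q$ be the parent of a leaf of $\Gamma$ below $p$. Then $F_q\perp S_\Lambda$, so $R$ and $Y$ have the same nonzero projection onto $F_q$. Thus $\Pi_wR\ne0$ for some child $w\in N(\Gamma)$ of $q$. Any leaf of $\Gamma$ below $w$ has a larger score than $j$. In every case, the next selection lies in $\Gamma\setminus\Lambda$.

For sharpness, the single-column examples suffice (compare [15]). Let $c_K<\delta<1$. Put $t=0$ if $K\ge4$, and $t=2\delta-1$ otherwise. Take $K+1$ unit vectors with Gram matrix $I+D$, where

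$$H=-\frac{t}{K-1}(\mathbf 1\mathbf 1^T-I),\qquad g=\sqrt{\frac{\delta(\delta-t)}K}\,\mathbf 1 .$$

The eigenvalues of $D$ are $-\delta$, $\delta-t$ and $t/(K-1)$, so $\delta_{K+1}=\delta$. For the sum of the first $K$ vectors, the correct scores equal $1-t$. The remaining score is $\sqrt{K\delta(\delta-t)}>1-t$. The first selection is therefore wrong on a neighborhood of this signal. ∎

## 4. Examples

The following examples illustrate the results and their scope. The vectors $e_k$ form the standard basis.

**Example 1 (one shared direction).** Let

$$S_1=\operatorname{span}(e_1,e_2),\quad S_2=\operatorname{span}(e_1,e_3),\quad S_3=\operatorname{span}(e_4+\varepsilon e_3).$$

For $\varepsilon=0$, BOMPR is 2-exact. For $0<\varepsilon<1$, take $y=2e_1+\tau e_2+e_4+\varepsilon e_3\in S_1+S_3$. The squared scores are $4+\tau^2$, $4+\varepsilon^2$ and $1+\varepsilon^2$. The wrong block is selected whenever $|\tau|<\varepsilon$. By Lemma 3(b), no other choice of columns gives a 2-exact dictionary.

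**Example 2 (near intersections).** For BOMPR, the obstruction persists when subspaces are merely close. Suppose that BOMPR is 2-exact, and let $u\in S_i\setminus S_l$ be a unit vector. Then, for every $j$,

$$\rho\big(P_j(I-P_i)P_l\big)\le\frac{\operatorname{dist}(u,S_j)}{1-\|P_lu\|}. \tag{11}$$

To see this, take a unit vector $z\in S_{\{i,l\}}\ominus S_i$, and put $t=1-\|P_lu\|$. Blocks $i$ and $l$ have scores at most one at $u\pm tz$. By (2), so does block $j$. Averaging its two squared scores gives $\|P_ju\|^2+t^2\|P_jz\|^2\le1$, which implies (11).

**Example 3 (the Euclidean score matters).** Let

$$S_1=\operatorname{span}(e_1,e_4),\quad S_2=\operatorname{span}(e_2,e_5),\quad S_3=\operatorname{span}(e_1,e_2,e_3).$$

Their intersections do not form a tree. Replace the scores by

$$|r_1|+|r_4|,\qquad |r_2|+|r_5|,\qquad \max(|r_1|,|r_2|)+|r_3|.$$

Each block has a private coordinate, and checking the six supports of size one or two shows that almost every signal is then recovered. Theorem 1 therefore does not extend to arbitrary norms on the blocks.

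## 5. Conclusion

For $K\ge2$, orthogonal trees are exactly the dictionaries on which BOMP identifies every support of at most $K$ blocks for almost every noiseless signal. Under generic measurements, the only dependence among $K+1$ blocks compatible with this guarantee is a subspace common to all blocks. Other intersections can raise the number of iterations from $K$ to more than $(K-1)d$, and redundant columns cannot prevent this.

The lower bounds are worst-case statements. Theorem 3 uses exponentially many blocks in $d$, and we give no lower bound on the measure of its failing set. The behavior of typical signals on intersecting blocks remains open.
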